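# Message Lower Bounds for Truthful One-Round Optimal Control of Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespanhol and Aswani proposed a mechanism for optimal control in which strategic agents send short messages and know only their own dynamics. Its equilibrium messages depend on the optimal trajectory, so they must be learned by repeated play. We ask whether a different mechanism could avoid this learning by giving up some efficiency. We study deterministic one-round mechanisms with continuous reporting rules and arbitrary fees, for coupled integrators with smooth, strongly convex costs, subsystem dimension $d\ge3$ and horizon $T\ge4$. If two agents do not know their coupling, then no exactly truthful mechanism with finite-dimensional messages has efficiency loss below a fixed constant, however weak the coupling is. If the coupling is public and each agent is influenced by at most $\Delta$ others, then exact truthfulness with loss $\epsilon$ is possible. On the worst networks of $\mathrm{poly}(\Delta)$ agents it takes $(1/\epsilon)^{(1+o(1))d\Delta/2}$ numbers per agent for small $\epsilon$, where $o(1)\to0$ as $d,T,\Delta\to\infty$. For almost every fixed public coupling, $\epsilon^{-d-o(1)}$ numbers suffice as $\epsilon\to0$.

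## I. Introduction

A coordinator who controls a network for self-interested agents must ask them about their costs. VCG mechanisms [1] make honest answers optimal, but they ask for entire cost functions. Surrogate mechanisms [2], [3] ask for a few parameters and settle for an efficient Nash equilibrium. Hespanhol and Aswani [4] brought this idea to constrained linear systems whose agents do not know how they are coupled. An agent with $d$ states and inputs sends $O(dT)$ numbers over a horizon $T$. As those authors point out, the equilibrium messages describe marginal costs along the optimal trajectory, which the agents must first learn. One would prefer a mechanism in which each agent computes an equilibrium message from its own information, even at a small loss of efficiency.

Message dimension is a classical measure of communication [5], [6], and Reichelstein [7] showed that dominant-strategy incentives can increase it. The standard way to keep exact truthfulness with short messages is to optimize over a restricted range of outcomes [8], [9]. The closest lower bounds we know of for approximately efficient truthful mechanisms concern combinatorial public projects and auctions [10]–[13]; see [14] for a recent account. There, each valuation already has exponentially many values. Here, a stage cost is a smooth function of $2d$ variables, and $O(\epsilon^{-d})$ numbers describe it to accuracy $\epsilon$. The difficulty comes from the dynamics.

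### A. Contributions

We work with a subclass of the systems and costs in [4]. Our lower bounds assume $d\ge3$ and $T\ge4$. They cover all deterministic one-round mechanisms with continuous reporting rules, with no VCG structure assumed.

First, under the information structure of [4], exact truthfulness and a small constant loss cannot be achieved with any finite message dimension (Theorem 2). A short announcement about the dynamics does not help. For two agents and $T>d$, a continuous announcement needs at least $2d^2-4d-4$ numbers, while the whole coupling has $2d^2$ entries.

Second, suppose the coupling is public and each agent has at most $\Delta$ incoming neighbors. We construct networks that force the exponent of $1/\epsilon$ in the message dimension to be at least
$$\tfrac d2\left(1-\tfrac1T\right)(\Delta-1)-(\Delta+1)$$
(Theorem 3). A grid mechanism achieves $\frac d2(\Delta+2)$ (Theorem 1). With $I$ agents, fixed $d,T$, and a small constant loss, exact truthfulness can thus require $\exp(I^{\Omega(1)})$ numbers. Truthfulness up to any constant tolerance requires only $O(I^d)$.

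Lastly, for almost every fixed public coupling, a suitably chosen grid brings the exponent down to $d+o(1)$, whatever the number of neighbors (Theorem 1).

### B. Outline

Sect. II gives the model. Sect. III defines mechanisms and proves the upper bounds. Sect. IV shows that truthful outcomes lie in thin sets and deduces the impossibility result. Sect. V constructs the hard networks.

## II. System Model

There are $I$ agents with states and inputs in $\mathbb R^d$, and
$$x^{(i)}_{k+1}=x^{(i)}_k+u^{(i)}_k+\sum_{j\in\mathcal N_i}A_{ij}x^{(j)}_k,\qquad x_0^{(i)}=e,\tag{1}$$
where $e$ is the first unit vector and $i\notin\mathcal N_i$. The *coupling* $K$ is the block matrix of the $A_{ij}$, with zeros elsewhere. We assume its absolute row sums are at most 1.

States must lie in $[-2,2]^d$ and inputs in $[-6,6]^d$. Every sequence of admissible states $(x_1,\dots,x_T)$ therefore comes from exactly one admissible input sequence.

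We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ depend only on $d$ and $T$, and may change from line to line.

### A. Agent Model

The *stage points* of agent $i$ are $y^{(i)}_k=(x^{(i)}_k,u^{(i)}_k)$ for $k<T$ and $y^{(i)}_T=x^{(i)}_T$. Its private *type* is a pair $\theta=(l,g)$, and its cost is
$$V(\theta;y)=g(y_T)+\sum_{k=0}^{T-1}l(y_k).$$
The type space $\Theta$ consists of pairs of smooth functions whose values and gradients vanish at the origin and whose Hessians have eigenvalues in $[1,3]$. These costs are allowed in [4], so our lower bounds also apply to mechanisms for the larger class considered there.

### B. Principal Model

The principal knows $K$ and applies all inputs. Given the types, let $J_K(x)$ be the sum of the agents' costs, as a function of the state sequence. A feasible trajectory is *$\epsilon$-efficient* if its total cost exceeds the minimum by at most $\epsilon$.

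## III. Mechanism Specification

### A. One-Round Mechanisms

A *mechanism of dimension $D\ge1$* has message sets $M_i\subseteq\mathbb R^D$, a feasible outcome $z(m)$, real fees $p_i(m)$, and *reporting rules* $s_i:\Theta\to M_i$.

We require each $s_i$ to be continuous on every finite-dimensional affine family of types. Some such condition is needed to stop one real number from encoding a whole type. The maps $z$ and $p$ are deterministic but otherwise arbitrary, and may always depend on $K$. The coupling is *public* if the reporting rules may also depend on it.

The mechanism is *$\eta$-truthful* if, for every type profile, the messages $m_j=s_j(\theta_j)$ satisfy
$$V(\theta_i;z_i(m))+p_i(m)\le V(\theta_i;z_i(m_i',m_{-i}))+p_i(m_i',m_{-i})+\eta\tag{2}$$
for all $i$ and all $m_i'\in M_i$. *Truthful* means $\eta=0$, so that the prescribed messages always form a Nash equilibrium. The mechanism is *$\epsilon$-efficient* if these messages always produce an $\epsilon$-efficient trajectory.

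### B. Three Mechanisms

Parts (a) and (b) below are standard constructions that serve as benchmarks. Part (c) borrows the monomial sets used in interference alignment [15], [16].

**Theorem 1 (Upper bounds).** Let $0<\epsilon,\eta\le1$.

(a) There is an $\eta$-truthful, $\epsilon$-efficient mechanism with $D\le C(I/\epsilon+1/\eta)^d$ whose reporting rules do not depend on $K$.

(b) If $K$ is public and all $|\mathcal N_i|\le\Delta$, there is a truthful, $\epsilon$-efficient mechanism with $D\le(CI/\epsilon)^{d(\Delta+2)/2}$.

(c) Fix $I$ and the neighborhoods, not all empty. For Lebesgue-almost every public $K$, there are truthful, $\epsilon$-efficient mechanisms with $D\le\epsilon^{-d-o(1)}$ as $\epsilon\to0$.

*Proof.* In each case the messages define surrogate costs $\tilde V_i$ on a fixed set $\mathcal R$ of trajectories. The principal picks $z\in\mathcal R$ minimizing their sum and charges
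$$p_i=\sum_{j\ne i}\tilde V_j(z)-\min_{\mathcal R}\sum_{j\ne i}\tilde V_j.$$
Reporting $\tilde V_i$ then minimizes $\tilde V_i+p_i$, whatever the others send.

(a) Let $\mathcal R$ contain all feasible trajectories. Each agent reports the values and gradients of $l$ and $g$ on $\delta$-nets of their constraint boxes, so $D\le C\delta^{-2d}$. The maximum of the tangent planes approximates each function within $\frac32\delta^2$. The mechanism is therefore $C\delta^2$-truthful and $CI\delta^2$-efficient. Take $\delta^2=c\min(\eta,\epsilon/I)$.

(b) Let $G\subset[-2,2]$ be a finite set containing $\pm2$, with gaps at most $\delta$. Let $\mathcal R$ consist of the trajectories whose state coordinates at times $1,\dots,T$ lie in $G$. Each agent reports its costs at all of its stage points that occur in $\mathcal R$. The surrogates are exact on $\mathcal R$, so the mechanism is truthful.

Randomly round each optimal state coordinate to an adjacent point of $G$, preserving its mean. Every state and input coordinate then has a mean-zero error of size at most $3\delta$. By the Hessian bound, the expected loss is at most $CI\delta^2$. Hence the mechanism is $CI\delta^2$-efficient.

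A uniform grid with $|G|\le C\sqrt{I/\epsilon}$ suffices. A stage point of agent $i$ is determined by $x_k^{(i)}$, $x_{k+1}^{(i)}$ and the neighboring states. Counting initial, intermediate and terminal points gives $D\le3|G|^{d(\Delta+2)}$.

(c) We use the same mechanism with a different $G$. Regard the $\ell$ entries of the coupling blocks as variables. Fix an integer $t\ge2$ and $0<\tau<1$. Let $f$ list the $n=t^\ell-1$ nonconstant monomials of degree less than $t$ in each variable.

Kleinbock and Margulis [17] proved the following. If $1,f_1,\dots,f_n$ are linearly independent real analytic functions on a domain, then at almost every point the inequality $|q_0+\langle q,f\rangle|\le|q|^{-n-\tau}$ has finitely many integer solutions with $q\neq0$. Thus, for almost every $K$ and all $t,\tau$,
$$|q_0+\langle q,f\rangle|\ge c'|q|^{-n-\tau}\qquad(q_0\in\mathbb Z,\ 0\ne q\in\mathbb Z^n).$$
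Primed constants may also depend on $I,K,t,\tau$.

For $P\ge1$, the vectors $(q/P,\ P^n(q_0+\langle q,f\rangle))$ form a lattice of covolume 1. Its shortest nonzero vector has length at least $c'P^{-\tau}$. By Minkowski's second theorem, its last successive minimum, and hence its covering radius, is at most $C'P^{n\tau}$. Applying this at $(0,P^n\xi)$ shows that every $\xi\in[-2,2]$ is within $C'P^{-n(1-\tau)}$ of a number $q_0+\langle q,f\rangle$ with coefficients bounded by $P'=C'P^{1+n\tau}$.

Let $G$ consist of all such numbers in $[-2,2]$. It contains $0,1,\pm2$, and its gaps are at most $C'P^{-n(1-\tau)}$. By (1), every coordinate of every stage point in $\mathcal R$ is the value of an integer polynomial with degree at most $t$ in each variable and coefficients bounded by $C'P'$. So $D\le2(C'P')^{2d(t+1)^\ell}$. Choosing $P$ with $\epsilon=C'P^{-2n(1-\tau)}$ gives
$$\limsup_{\epsilon\to0}\frac{\log D}{\log(1/\epsilon)}\le d\,\frac{(t+1)^\ell(1+n\tau)}{(t^\ell-1)(1-\tau)}.$$
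Let $\tau\to0$ and then $t\to\infty$. ∎

## IV. Equilibrium Characterization

We now show that the stage points a fixed type can receive form a set of dimension at most two, however large $d$ is. We first need types that steer the outcome.

Let $\theta_0=(|\cdot|^2,|\cdot|^2)$. When $K=0$, its cost is a quadratic in the agent's states $(x_1,\dots,x_T)$, with a Hessian $Q$ whose eigenvalues lie in $[2,10]$. The minimizer is $\bar x_k=\alpha_ke$, where
$$\alpha_0=1,\qquad \alpha_{T-1}=2\alpha_T,\qquad \alpha_{k-1}=3\alpha_k-\alpha_{k+1}\quad(1\le k<T).$$
Hence $\alpha_{k-1}\ge2\alpha_k>0$. With $r=\alpha_T/4$, the points $0,\bar x_0,\dots,\bar x_T$ are at least $4r$ apart. Call an agent's trajectory *regular* if $|x_k-\bar x_k|\le r$ for all $k$.

Fix a smooth $\chi$ that equals 1 on the ball $B(0,r)$ and vanishes outside $B(0,2r)$. For $b=(b_1,\dots,b_T)\in\mathbb R^{dT}$, define $\theta_b$ by subtracting
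$$\psi_b(x)=\sum_{k=1}^T\chi(x-\bar x_k)\langle b_k,x-\bar x_k\rangle$$
from both components of $\theta_0$. Fix $0<\beta\le r/2$ such that $\|\nabla^2\psi_b\|\le\frac12$ whenever $|b|\le2\beta$. The types $\theta_b$ with $|b|\le2\beta$ lie in $\Theta$, and we call them *tilted*. On regular trajectories,
$$V(\theta_b;y)=V(\theta_0;y)-\sum_{k=1}^T\langle b_k,x_k-\bar x_k\rangle.\tag{3}$$

**Lemma 1.** There is $C_0=C_0(d,T)\ge1$ with the following property. If $\|K\|\le1$ and the agents have tilted types $\theta_{b^{(i)}}$, then every $\epsilon$-efficient trajectory satisfies
$$|x^{(i)}-\bar x-Q^{-1}b^{(i)}|\le C_0\big(\sqrt\epsilon+\sqrt I\,\|K\|\big)\quad\text{for all }i.$$

*Proof.* Let $x^\circ$ have components $\bar x+Q^{-1}b^{(i)}$. Since $|Q^{-1}b^{(i)}|\le\beta<r$, it is feasible, and (3) gives $\nabla J_0(x^\circ)=0$.

The coupling enters $J_K$ only through $\sum_k|x_{k+1}-x_k-Kx_k|^2$. Hence $|\nabla J_K(x^\circ)|\le C\sqrt I\|K\|$. The state costs make $J_K$ 1-strongly convex, so
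$$\epsilon\ge J_K(x)-J_K(x^\circ)\ge\tfrac12|x-x^\circ|^2-C\sqrt I\,\|K\|\,|x-x^\circ|.$$
Solving for $|x-x^\circ|$ proves the claim. ∎

We will work under the condition
$$C_0\big(\sqrt\epsilon+\sqrt I\,\|K\|\big)\le\beta/40.\tag{4}$$
Lemma 1 then has two consequences for tilted types. All $\epsilon$-efficient trajectories are regular. Also, adding $\beta e$ to an agent's $b_k$ moves its state $x_k$ by at least $\beta/10-2\beta/40=\beta/20$.

Fix an agent $i$, its reporting rule $s_i:\Theta\to\mathbb R^D$, and $\eta\ge0$. A *context* consists of:

- a coupling $K$ and a loss $\epsilon$ satisfying (4);
- an $\eta$-truthful, $\epsilon$-efficient mechanism for $K$ in which agent $i$ uses $s_i$;
- tilted types for the other agents.

**Lemma 2.** Fix $|b|\le\beta$ and $1\le k\le T$. Let $Z$ be the set of stage points $y_k^{(i)}$ that type $\theta_b$ receives over all contexts. There is $C_1=C_1(d,T)$ such that, whenever $0<\rho\le1$ and $\rho\ge C_1\eta^{1/4}$, the set $Z$ can be covered by $CD\rho^{-2}$ balls of radius $\rho$.

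The proof finds one type at which the outcome is about to change in many contexts. It then uses the Borsuk–Ulam theorem on disjoint bumps, a device from nonlinear approximation [18].

*Proof.* Since $Z$ is bounded, we may assume $\rho<\beta/40$. Take $a_1,\dots,a_L\in Z$ at pairwise distances greater than $4\rho$, and for each $j$ fix a context producing $a_j$. It suffices to prove $L\le CD\rho^{-2}$.

*Step 1: Bumps.* There is $\kappa=\kappa(d)>0$ such that, for any stage points $y\ne y'$, some smooth $\phi$ supported in $B(y,\rho)$ satisfies
$$\|\nabla^2\phi\|\le\tfrac12,\qquad \phi(y')-\phi(y)\ge\kappa\rho\min(\rho,|y'-y|).\tag{5}$$
To see this, let $\zeta(w)$ be a small positive multiple of $\exp(-1/(\frac14-|w|^2))$ on $|w|<\frac12$, extended by zero. Put
$$\phi(w)=-\rho^2\,\zeta\!\left(\frac{w-y}{\rho}+\frac{y'-y}{4|y'-y|}\right).$$
The radial profile of $\zeta$ is nonincreasing and has negative derivative at $\frac14$, which gives (5).

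*Step 2: A common type.* Let $R\ge1$ be the diameter of the state-input box, and let $N=\lceil2R/(\kappa\rho^2)\rceil$. For $t=0,\dots,N$, let $\theta^t$ be the tilted type obtained by adding $(t/N)\beta e$ to $b_k$. Let $y_j(t)$ be its $k$-th stage point in context $j$.

We have $y_j(0)=a_j$ and $|y_j(N)-a_j|\ge\beta/20>\rho$. Take the longest step up to and including the first exit from the closed ball $B(a_j,\rho)$. This gives $t_j<N$ with
$$|y_j(t_j)-a_j|\le\rho,\qquad \xi_j:=|y_j(t_j+1)-y_j(t_j)|\ge\rho/N.$$
At least $L/N$ indices share one value $t_j=t$. Keep only those.

The balls $B(a_j,2\rho)$ are disjoint. Draw an arrow from $j$ to $j'\ne j$ if $y_j(t+1)\in B(a_{j'},2\rho)$. Every out-degree is at most one, so the underlying graph is 3-colorable. It has an independent set $\mathcal J$ with $|\mathcal J|\ge L/(3N)$. It remains to show $|\mathcal J|\le D$.

*Step 3: Two types with one message.* Suppose $|\mathcal J|>D$. Let $\phi_j$ satisfy (5) for $y_j(t)$ and $y_j(t+1)$. For $v\in[-1,1]^{\mathcal J}$, form a type $\theta^{t,v}$ by adding $\sum_jv_j\phi_j$ to the stage cost of $\theta^t$ if $k<T$, and to its terminal cost if $k=T$.

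The bumps have disjoint supports, whose state components lie within $2r$ of $\bar x_k$. So $\theta^{t,v}\in\Theta$, and on a regular trajectory the bumps affect only stage $k$.

The Borsuk–Ulam theorem, applied to the boundary of the cube, gives a boundary point $v$ with $s_i(\theta^{t,v})=s_i(\theta^{t,-v})$. After changing the sign of $v$ if necessary, some $v_j$ equals 1.

*Step 4: Incentives.* Work in context $j$. Let $o$, $o'$ and $\hat o$ be the trajectory-fee pairs assigned to $\theta^t$, $\theta^{t+1}$ and $\theta^{t,\pm v}$. Write $F$ for cost plus fee under $\theta^t$, and $F\pm\Phi$ for the same quantity under $\theta^{t,\pm v}$. By (2) and (3),
$$\begin{aligned}
F(\hat o)+\Phi(\hat o)&\le F(o)+\Phi(o)+\eta,\\
F(\hat o)-\Phi(\hat o)&\le F(o')-\Phi(o')+\eta,\\
F(o)&\le F(\hat o)+\eta,\\
F(o')&\le F(o)+\xi_j/N+\eta.
\end{aligned}$$
Adding these with weights $1,1,2,1$ gives $\Phi(o')-\Phi(o)\le\xi_j/N+5\eta$.

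Both $o$ and $o'$ are regular. Because $\mathcal J$ is independent, no bump other than $\phi_j$ affects either of them. Therefore
$$\kappa\rho\min(\rho,\xi_j)\le\xi_j/N+5\eta.$$
Since $\min(\rho,\xi_j)\ge\rho\xi_j/R$, the term $\xi_j/N$ is at most half of the left side. It follows that $5\eta\ge\kappa\rho^2/(2N)\ge c\rho^4$, a contradiction when $C_1$ is large. Hence $L\le3ND$. ∎

The dynamics (1) force the stage points to record the coupling. Lemma 2 leaves too few stage points to do so.

**Theorem 2 (Unknown coupling).** Let $I=2$, $d\ge3$ and $T\ge4$. Put
$$n=\min(d,T-1),\qquad \nu=2dn-4(n+1)>0.$$
There are $\epsilon_0,\gamma_0>0$, depending only on $d,T$, such that the following holds. Let $\mathcal B$ be any closed ball of couplings, of positive radius, inside $\{\|K\|\le\gamma_0\}$. Suppose each $K\in\mathcal B$ has an $\eta$-truthful, $\epsilon_0$-efficient mechanism of finite dimension.

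(a) If the reporting rules do not depend on $K$, then $\eta>0$ and $D\ge c_{\mathcal B}\,\eta^{-\nu/(8n+8)}$, where $c_{\mathcal B}>0$ depends only on $d,T,\mathcal B$.

(b) If $\eta=0$ and the reporting rules depend on $K$ only through a continuous announcement $\pi:\mathcal B\to\mathbb R^q$, then $q\ge\nu$.

*Proof.* Choose $|b|\le\beta$ so that the states of $\bar x+Q^{-1}b$ at times $1,\dots,n$ are linearly independent. Give both agents the type $\theta_b$. For small $\epsilon_0,\gamma_0$, condition (4) holds, and by Lemma 1 the outcome matrices $X^{(i)}=[x_1^{(i)}\cdots x_n^{(i)}]$ have least singular value at least $c$.

Let $Y^{(i)}$ have columns $x^{(i)}_{k+1}-x^{(i)}_k-u^{(i)}_k$ for $1\le k\le n$. Then
$$A_{12}X^{(2)}=Y^{(1)},\qquad A_{21}X^{(1)}=Y^{(2)}.\tag{6}$$
The four matrices $X^{(i)},Y^{(i)}$ are linear functions of the $2n+2$ stage points at times $1,\dots,n+1$.

Fix a pair of reporting rules, and let $\mathcal K\subseteq\mathcal B$ be the set of couplings whose mechanisms use them. For $\rho$ as in Lemma 2, we can divide $\mathcal K$ into at most $(CD\rho^{-2})^{2n+2}$ classes, within each of which these stage points vary by at most $2\rho$.

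Fix $K$ in a class, with outcome matrices $X^{(i)}$. By (6), any other $K'$ in that class satisfies
$$\|(A'_{12}-A_{12})X^{(2)}\|+\|(A'_{21}-A_{21})X^{(1)}\|\le C\rho.$$
The class thus lies within $C\rho$ of an affine subspace of dimension $2d(d-n)$. Consequently, the number of balls of radius $\rho$ needed to cover $\mathcal K$ is at most
$$CD^{2n+2}\rho^{-(2d^2-\nu)}.\tag{7}$$

In case (a), $\mathcal K=\mathcal B$, which needs at least $c_{\mathcal B}\rho^{-2d^2}$ balls. So $D^{2n+2}\ge c_{\mathcal B}\rho^{-\nu}$. If $\eta=0$, letting $\rho\to0$ gives a contradiction. Otherwise take $\rho=C_1\eta^{1/4}$. If this exceeds 1, the claimed bound follows from $D\ge1$.

In case (b), (7) shows that every fiber of $\pi$ has Hausdorff dimension at most $2d^2-\nu$. We use two classical facts [19, Chs. VI, VII]. A continuous map from a compact $m$-dimensional ball to $\mathbb R^q$ has a fiber of topological dimension at least $m-q$. Topological dimension never exceeds Hausdorff dimension. Hence $2d^2-q\le2d^2-\nu$. ∎

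We add two remarks. First, $\epsilon_0$ does not shrink with $\mathcal B$. If the coupling is known to be zero, each agent can report its preferred trajectory, which is truthful and exactly efficient with $D=dT$. An arbitrarily small ball of uncertainty around zero forces a constant loss on every truthful mechanism of finite dimension.

Second, the impossibility also covers discontinuous rules that send finitely many bits. Suppose $s_i$ takes at most $D$ values. In Step 3, the closures of its level sets cover the boundary of the cube. A sphere in $\mathbb R^m$ covered by at most $m$ closed sets has an antipodal pair in one of them, by the Lusternik–Schnirelmann theorem. The inequalities of Step 4 hold for the corresponding message by taking limits, so Lemma 2 remains true.

## V. Network Case Study

We now make the coupling public. An agent is then uncertain only about what its neighbors will do. The mechanism of Theorem 1(b) handles this by asking for a cost value at every combination of neighboring grid states. We construct a network on which this is nearly unavoidable.

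**Theorem 3 (Public coupling).** Let $d\ge3$ and $T\ge4$. There are $c,\epsilon_1>0$, depending only on $d,T$, such that the following holds. For every $\Delta\ge2$ and $0<\epsilon\le\epsilon_1$, there is a network (1) with $I\le4\Delta^{17}$, all $|\mathcal N_i|\le\Delta$, and a rational coupling, on which every truthful, $\epsilon$-efficient mechanism has
$$D\ge c^\Delta\epsilon^{-\mu},\qquad \mu=\tfrac d2\left(1-\tfrac1T\right)(\Delta-1)-(\Delta+1).$$

Each neighbor will contribute one digit to the signal entering an agent. The principal could try to cancel later digits by slightly adjusting the states of earlier neighbors. We prevent this by making each such state serve many agents. The wiring is a Nisan–Wigderson design [20], and the table argument below adapts the one used there and in Trevisan's extractor [21].

*Proof. Step 1: The network.* Let $\ell=\lceil3\log\Delta/\log(8/7)\rceil$. For sets $S_1,\dots,S_\Delta\subseteq\{1,\dots,\ell\}$, put
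$$\omega_h=\sum_{h'<h}2^{-|S_h\setminus S_{h'}|}.$$
If the sets are independent and uniformly random, each term has mean $(7/8)^\ell\le\Delta^{-3}$. We may therefore fix sets with $\sum_h\omega_h\le1/(2\Delta)$.

There is a *receiver* for each $w\in\{0,1\}^\ell$. There is a *source* $(h,\sigma)$ for each $1\le h\le\Delta$ and $\sigma\in\{0,1\}^{S_h}$. Since $2^\ell\le2\Delta^{16}$, we have $I\le(\Delta+1)2^\ell\le4\Delta^{17}$.

Let $\delta=1/\lfloor\epsilon^{-1/2}\rfloor$. Sources have no incoming neighbors. Receiver $w$ has the $\Delta$ neighbors $j(h,w)=(h,w|_{S_h})$, with
$$A_{w,j(h,w)}=I^{-2}\delta^h\,\mathrm{Id}.$$
The row sums are at most 1, and $\sqrt I\|K\|\le\delta$. For small $\epsilon_1$, condition (4) holds and $\delta\le1/5$.

*Step 2: Random types.* Put $d'=d(T-1)$ and $\lambda=\log(1/\delta)$, and let $H$ denote Shannon entropy. Give every receiver the type $\theta_0$. Each source $j$ independently draws $U_j$ uniformly from $\delta\mathbb Z^{d'}\cap B(0,\beta/10)$ and takes the type $\theta_b$ with $b=Q(U_j,0)$.

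Let $X_j\in\mathbb R^{d'}$ list the states assigned to source $j$ at times $1,\dots,T-1$. Counting lattice points and applying Lemma 1 give
$$H(U_j)\ge d'\lambda-C,\qquad |X_j-(\bar x_1,\dots,\bar x_{T-1})-U_j|\le C\delta.\tag{8}$$
The rescaled signal entering receiver $w$ is
$$Y_w:=\sum_{h=1}^\Delta\delta^hX_{j(h,w)}=I^2\big(x^{(w)}_{k+1}-x^{(w)}_k-u^{(w)}_k\big)_{k=1}^{T-1}.\tag{9}$$
Write $[Y]_h=\lfloor\delta^{-h}Y\rfloor$, coordinatewise. Because $1/\delta$ is an integer, $[Y]_{h+1}$ determines $[Y]_h$.

*Step 3: Truthfulness limits entropy.* Apply Lemma 2 to the stage points of receiver $w$ at times $1,\dots,T$, with $\rho=I^{-2}\delta^{\Delta+1}$. By (9), choosing a covering ball for each point leaves at most $C$ possible values of $[Y_w]_{\Delta+1}$. Using $\log I\le C\Delta$, we obtain
$$H([Y_w]_{\Delta+1})\le T\log D+2T(\Delta+1)\lambda+C\Delta.\tag{10}$$

*Step 4: Efficiency creates entropy.* Fix $h$. Let $\mathcal F$ be a set of receivers obtained by fixing all coordinates of $w$ outside $S_h$. The sources $j(h,w)$ for $w\in\mathcal F$ are distinct. In contrast, the number of sources $j(h',w)$ with $h'<h$ and $w\in\mathcal F$ is only
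$$\sum_{h'<h}2^{|S_h\cap S_{h'}|}=\omega_h|\mathcal F|.$$
Let the table $\mathcal T$ list $[X_j]_h$ for these earlier sources. Each entry takes at most $(4\delta^{-h}+1)^{d'}$ values, so
$$H(\mathcal T)\le2\Delta d'\lambda\,\omega_h|\mathcal F|.$$

For $w\in\mathcal F$, the table determines $\hat Y_w=\sum_{h'<h}\delta^{h'+h}[X_{j(h',w)}]_h$. Summing the rounding errors and the terms with $h'>h$ gives
$$|Y_w-\hat Y_w-\delta^hX_{j(h,w)}|\le C\delta^{h+1}.$$
Thus $\mathcal T$ leaves at most $C$ possibilities for $[Y_w]_h$. By (8), the pair $(\mathcal T,[Y_w]_{h+1})$ leaves at most $C$ possibilities for $U_{j(h,w)}$. Independence and the chain rule now yield
$$\begin{aligned}|\mathcal F|(d'\lambda-C)&\le H\big((U_{j(h,w)})_{w\in\mathcal F}\big)\\&\le H(\mathcal T)+\sum_{w\in\mathcal F}\Big(H\big([Y_w]_{h+1}\,\big|\,[Y_w]_h\big)+C\Big).\end{aligned}$$

The sets $\mathcal F$ partition the receivers. Averaging over them gives
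$$2^{-\ell}\sum_wH\big([Y_w]_{h+1}\,\big|\,[Y_w]_h\big)\ge d'\lambda(1-2\Delta\omega_h)-C.$$
Now sum over $h=1,\dots,\Delta$. The conditional entropies telescope, so some receiver satisfies
$$H([Y_w]_{\Delta+1})\ge d'(\Delta-1)\lambda-C\Delta.\tag{11}$$

Comparing (10) and (11) gives $\log D\ge2\mu\lambda-C\Delta$. Finally, $|\lambda-\frac12\log(1/\epsilon)|\le\log2$ and $|\mu|\le C\Delta$, which proves the theorem. ∎

The ratio of $\mu$ to the exponent $d(\Delta+2)/2$ of Theorem 1(b) tends to 1 as $d,T,\Delta\to\infty$. The hard coupling depends on $\epsilon$, which is consistent with Theorem 1(c).

We also have $\mu\ge(\Delta-17)/8$. Fixing $d$, $T$ and a sufficiently small $\epsilon$ therefore gives
$$D\ge\exp(\Omega(\Delta))\ge\exp\big(\Omega(I^{1/17})\big).$$
On the same networks, Theorem 1(a) achieves any constant incentive tolerance with $D=O(I^d)$.

## VI. Conclusion

For $d\ge3$ and $T\ge4$, the learning phase of surrogate optimal control cannot in general be replaced by one round of short, exactly truthful reports to a deterministic, nearly efficient mechanism. Agents who do not know the coupling cannot use continuous reports of any finite dimension. Agents who know it may need a dimension exponential in their number of neighbors, and a grid mechanism attains the worst-case exponent to leading order. Our lower bounds leave open randomized mechanisms, protocols with several rounds, and subsystems with $d\le2$, which include the scalar rooms of the HVAC example in [4].

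## References

[1] T. Groves, "Incentives in teams," *Econometrica*, 1973.

[2] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals," *IEEE J. Sel. Areas Commun.*, 2007.

[3] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, 2009.

[4] P. Hespanhol and A. Aswani, "Surrogate optimal control for strategic multi-agent systems," arXiv:1903.07559, 2019.

[5] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, 1974.

[6] S. Reichelstein and S. Reiter, "Game forms with minimal message spaces," *Econometrica*, 1988.

[7] S. Reichelstein, "Incentive compatibility and informational requirements," *J. Econ. Theory*, 1984.

[8] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *J. Artif. Intell. Res.*, 2007.

[9] R. Holzman, N. Kfir-Dahav, D. Monderer, and M. Tennenholtz, "Bundling equilibrium in combinatorial auctions," *Games Econ. Behav.*, 2004.

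[10] C. Papadimitriou, M. Schapira, and Y. Singer, "On the hardness of being truthful," *FOCS*, 2008.

[11] S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg, "Separating the communication complexity of truthful and non-truthful combinatorial auctions," *STOC*, 2020.

[12] S. Dobzinski, S. Ron, and J. Vondrák, "On the hardness of dominant strategy mechanism design," arXiv:2206.00334, 2022.

[13] S. Ron, C. Thomas, S. M. Weinberg, and Q. Zhang, "Communication separations for truthful auctions: Breaking the two-player barrier," arXiv:2409.08241, 2024.

[14] F. V. Qiu, "The hardness of dominant strategy mechanism design, revisited," arXiv:2610.06773, 2026.

[15] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[16] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

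[17] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, 1998.

[18] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

[19] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[20] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[21] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, 2001.
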